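\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\ST}{\mathbb S}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}{\bar\sigma}
\newcommand{\dtv}{\mathrm d_{\mathrm{TV}}^{\downarrow}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\crad}{crad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\st}{st}
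\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A Sharp Threshold for Spectrum Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the leading constant in the copy complexity of estimating the spectrum of a $d$-dimensional quantum state to sorted total-variation error $\eps$. As $d\to\infty$ and $\eps\to0$, at arbitrary relative rates, the number of copies necessary and sufficient is $(1+o(1))\,d^2/\Phi^{-1}(\eps\log d)^2$, where $\Phi$ is the value of an extremal problem for conformal radii. The optimal success probability jumps from $o(1)$ to $1-o(1)$ at this point. For a small constant $\eps$, the complexity lies between $2.31$ and $2.57$ times $d^2/(\eps\log d)^4$. Earlier work determined it only up to unspecified constant factors. The lower bound rests on a structural fact: the gradient of any unitarily invariant test, as a function of the eigenvalue, is approximated by a bounded holomorphic function on an explicit planar domain. We prove this by polynomial interpolation at randomly sampled eigenvalues. The matching algorithm learns the same domain from the data and counts eigenvalues in a conformal coordinate on it.
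\end{abstract}

\section{Introduction}

The eigenvalues of a density matrix determine its rank, its purity and its entropies. When the matrix is a marginal of a pure state, they also determine the entanglement of that state. Keyl and Werner~\cite{KW01} proposed a natural way to estimate them from copies, and asked whether it is optimal. Their algorithm uses $\Theta(d^2/\eps^2)$ copies~\cite{OW21,OW16}, as many as full tomography, and for a decade the best general lower bound was linear in $d$.

This gap was closed in 2026. Pelecanos, Spilecki, Tang and Wright~\cite{PSTW26} showed that $o(d^2)$ copies suffice at constant precision. Fanizza, O'Donnell and Wadhwa~\cite{FOW26}, whose theorem is our starting point, showed that for each $\gamma>0$ some constant precision requires $\Omega(d^{2-\gamma})$ copies. A stronger lower bound of Wang~\cite{Wan26} and an algorithm of Bakshi, Singh and Tan~\cite{BST26} then identified the order of growth as
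\begin{equation}\label{eq:known}
\Theta\Bigl(d^2\min\bigl\{(\eps\log d)^{-2},\,(\eps\log d)^{-4}\bigr\}\Bigr).
\end{equation}
Since the saving over tomography is only polylogarithmic, the hidden constant is a substantial part of the answer. Moreover, \eqref{eq:known} does not tell us which states are hardest, or whether a smaller number of copies still gives a reasonable chance of success. We therefore ask:
\begin{center}
\emph{Is there a sharp threshold for learning a spectrum, and where is it?}
\end{center}
We show that there is one, and we locate it. Below, $\dtv$ is half the $\ell_1$ distance between sorted vectors, and logarithms are natural.

\begin{definition}
For $\mathsf p\in(0,1)$, let $n_{\mathsf p}(d,\eps)$ be the least $n$ for which some measurement on $\rho^{\otimes n}$ returns a probability vector $\wh\alpha$ with $\Pr[\dtv(\wh\alpha,\spec\rho)\le\eps]\ge\mathsf p$, for every $d$-dimensional state $\rho$.
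\end{definition}

The threshold is described by a function of one variable. In its definition one should think of $\nu=\sum_i\alpha_i\delta_{\sqrt n\alpha_i}$, where $\alpha=\spec\rho$, and of $\sigma=d/\sqrt n$.

\begin{definition}\label{def:Phi}
Let $\DD$ be the open unit disc, let $\Omega\subseteq\C$ be open, and let $x>0$. A map $g:\DD\to\Omega$ is \emph{admissible} at $x$ if $g(0)=x$ and $g=\gamma^2$ for a holomorphic $\gamma$ that is real on $(-1,1)$. The \emph{resolution} $\res_\Omega(x)$ is the supremum of $|g'(0)|$ over such maps, and is $0$ if $x\notin\Omega$.

A finitely supported measure $\nu$ on $(0,\infty)$ is \emph{$\sigma$-feasible} if $\int d\nu\le1$ and $\int d\nu(x)/x\le\sigma$. Put
\[
\Lambda_\nu=\Bigl\{z\in\C:\int\frac{d\nu(x)}{|z-x|^2}>1\Bigr\},\qquad
\Phi(\sigma)=\frac{\pi^2}{16}\,\sup_{\nu\ \sigma\text{-feasible}}\int\res_{\Lambda_\nu}(x)\,\frac{d\nu(x)}x .
\]
\end{definition}

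For a simply connected domain in the right half-plane, symmetric about $\R$, the resolution is the usual conformal radius. We will see that $\Phi$ is an increasing homeomorphism of $(0,\infty)$.

\begin{theorem}\label{thm:main}
Fix $\mathsf p\in(0,1)$. As $d\to\infty$ and $\eps\to0$, at arbitrary relative rates,
\[
n_{\mathsf p}(d,\eps)=(1+o(1))\,\frac{d^2}{\Phi^{-1}(\eps\log d)^2}.
\]
\end{theorem}

The right-hand side does not involve $\mathsf p$. With $1.01$ times this many copies one succeeds with probability tending to $1$. With $0.99$ times this many, every algorithm has worst-case success probability tending to $0$. The two regimes of \eqref{eq:known} correspond to the two ends of $\Phi$.

\begin{theorem}\label{thm:regimes}
There are constants
\[
2.31<\Bigl(\frac{\pi^2}8\Bigr)^4<C_{\rm edge}\le\frac{3456}{3125}\Bigl(\frac{\pi^2}8\Bigr)^4<2.57,
\qquad
0.38<\Bigl(\frac{\pi^2}{16}\Bigr)^2<C_{\rm bulk}\le\frac{\pi^2}{16}<0.62,
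\]
such that, in the setting of Theorem~\ref{thm:main},
\[
n_{\mathsf p}(d,\eps)=
\begin{cases}
(C_{\rm edge}+o(1))\,d^2/(\eps\log d)^4&\text{if }\eps\log d\to\infty,\\
(C_{\rm bulk}+o(1))\,d^2/(\eps\log d)^2&\text{if }\eps\log d\to0.
\end{cases}
\]
In particular, for every sufficiently small constant $\eps$ and all sufficiently large $d$,
\[
2.31\,\frac{d^2}{(\eps\log d)^4}\le n_{2/3}(d,\eps)\le2.57\,\frac{d^2}{(\eps\log d)^4}.
\]
\end{theorem}

Variational formulas for both constants appear in Proposition~\ref{prop:constants}. The values $(\pi^2/8)^4$ and $(\pi^2/16)^2$ are those given by the maximally mixed state. Since the inequalities are strict, that state is not the extremizer.

\subsection{Technical Overview}

This subsection is informal. We work with the rescaled eigenvalues $x_i=\sqrt n\,\alpha_i$. The guiding principle is that $n$ copies reveal $\sum_if(x_i)$ up to an error of about $\sup_{\Lambda_\nu}|f'|$, and reveal essentially nothing else. The sum has $d$ terms. So a test function that is bounded on the real line is useful as long as it grows to at most about $d$ on $\Lambda_\nu$.

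\subsubsection{Warmup: the maximally mixed state}

Suppose that $n\ge d^2$ and $\rho\approx I/d$. Then $\Lambda_\nu$ is a disc of radius $1$. Parametrize it by the strip $|\Im s|<1$ through $\tanh(\pi s/4)$. The function $e^{iLs}$ grows to $e^L$ on the strip, so the visible frequencies are those below $L=\log d$. Two interlaced lattices of spacing $2\pi/L$ have the same Fourier transform at these frequencies, and they are at transport distance $\pi/L$. Hence an error of $\pi/(2L)$ per eigenvalue is unavoidable. It is also achievable, because $\pi/(2L)$ is exactly the $L^1$ distance from a step function to the functions of bandwidth $L$. In the original units the total-variation error is
\[
\frac12\cdot\frac d{\sqrt n}\cdot\frac\pi4\cdot\frac\pi{2\log d}=\frac{\pi^2}{16}\cdot\frac\sigma{\log d}.
\]
When $n\ll d^2$ the domain contains the origin. Perturbed eigenvalues must stay nonnegative, which is the reason for the square in Definition~\ref{def:Phi}.

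\subsubsection{The gradient of a test}

To make the lower bound rigorous, we need indistinguishability all the way to the boundary of $\Lambda_\nu$, for a general $\nu$. We do not estimate a divergence between mixtures. Instead we differentiate the acceptance probability $F$ of an arbitrary unitarily invariant test along a path of spectra.

Write $\partial F/\partial x_i=u(x_i)$. By unitary invariance, the derivative of $F$ along a cycle of off-diagonal directions $E_{i_1i_2},\dots,E_{i_ri_1}$ is a multiple of the divided difference $u[x_{i_1},\dots,x_{i_r}]$. A test has variance at most $1$, so all these divided differences are bounded in mean square.

Now fix $z\in\C$ and interpolate $u$ at random eigenvalues, choosing $x_i$ with probability proportional to $\alpha_i/|z-x_i|^2$. By Cauchy--Schwarz, the $r$th term of the averaged Newton series has size about $(\int|z-x|^{-2}d\nu)^{-r/2}$. This decays precisely when $z\in\Lambda_\nu$. We conclude that $u$ is close to a bounded holomorphic function on $\Lambda_\nu$, and such a function cannot detect oscillations of frequency above $\log d$.

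\subsubsection{The matching estimator}

The same divided differences govern the variance of the unbiased estimator of $\sum_if(x_i)$. Cauchy's formula, applied just outside $\Lambda_\nu$, bounds that variance by a convergent geometric series. Our algorithm spends a small fraction of its copies to learn $\Lambda_\nu$. It then transports a nearly optimal band-limited step function to this domain, and uses it to estimate the number of eigenvalues above each threshold.

\subsection{Related Work}

\paragraph{Lower bounds for spectrum estimation:}
The instances of~\cite{FOW26} are tilted products of random projectors, compared through Jucys--Murphy elements. Lee and Jo~\cite{LJ26} independently obtained $d^2/\mathrm{polylog}(d)$. Wang~\cite[Theorem~5.15]{Wan26} obtained the lower bound in \eqref{eq:known} by encoding moment-matched distributions into Haar-random states. These arguments compare two ensembles and do not identify a leading constant.

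\paragraph{Algorithms:}
Separating the large eigenvalues and estimating moments of the rest is the approach of~\cite{PTTW26,PSTW26,BST26}, following classical work~\cite{VV11,HJW18}. We use it too. Our closest technical debt is to~\cite{BST26}. They express the variance of a moment estimator through matrix derivatives, using the quantum Efron--Stein decomposition~\cite{GB10}, and Lemmas~\ref{lem:parseval} and~\ref{lem:cycle} are versions of their formulas. They then bound the derivatives on a real interval. What we add is the complex-analytic bound, the adaptation to $\Lambda_\nu$, and the reverse use of the decomposition for lower bounds.

\paragraph{Deconvolution and approximation theory:}
The sets $\Lambda_\nu$ occur in Biane's description of free convolution with a semicircle law~\cite{Bia97}. That analogy guided us, although no free probability enters the proofs. Perturbations with a gap in their Fourier spectrum are standard in deconvolution lower bounds~\cite{Fan91,DM13}. An earlier exact minimax constant that comes from best approximation is due to Cai and Low~\cite{CL11}. The extremal step function belongs to the theory of Favard and Krein, which we quote from Vaaler~\cite{Vaa85}. The hypercube argument is Assouad's~\cite{Ass83}.

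\subsection{Outlook}

We do not know the maximizers in Definition~\ref{def:Phi}, or closed forms for $C_{\rm edge}$ and $C_{\rm bulk}$. For fixed $\eps$, our theorem gives the constant only up to a factor that tends to $1$ as $\eps\to0$. Finding the exact limit at each fixed $\eps$ appears to be a different extremal problem. We allow arbitrary collective measurements and make no claim about running time.

\subsection{Organization}

Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:domains} studies the domains $\Lambda_\nu$. Section~\ref{sec:construction} builds the hard instances and reduces the main theorems to four statements. These are proved in Sections~\ref{sec:indist}--\ref{sec:constants}.

\subsection*{AI Use Disclosure}

This manuscript was written by an AI system. Its proofs have not been refereed or formally verified.

\section{Preliminaries}\label{sec:prelim}

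We write $\R_+=[0,\infty)$, $\ST=\{|\Im s|<1\}$, $\cS_\delta=\{z:\dist(z,\R_+)<\delta\}$ and $m^{\downarrow r}=m(m-1)\cdots(m-r+1)$. Set
\[
\sigma=d/\sqrt n,\qquad\bs=\min\{\sigma,\sqrt\sigma\},\qquad w(x)=\min\{1,\sqrt x\},\qquad\eps_*=\Phi(\sigma)/\log d .
\]
Except in Section~\ref{sec:constants}, limits are taken along an arbitrary sequence of pairs $(d,n)$ with
\begin{equation}\label{eq:regime}
d\to\infty,\qquad\sigma=o(\log^2d).
\end{equation}
The parameter $\eta>0$ is small and fixed, and $\delta=\eta^4$, $\kappa=\eta^5$. The constants in $C$ and $O(\cdot)$ are absolute. Those in $C_\eta$, $c_\eta$ and $O_\eta(\cdot)$ may depend on $\eta$.

The \emph{counting function} of a list $x$ in $\R_+$ is $y\mapsto\#\{i:x_i>y\}$. The $L^1(\R_+)$ distance between two counting functions equals the $\ell_1$ distance between the sorted lists. Divided differences, with repeated nodes allowed, are written $f[x_1,\dots,x_r]$. For real nodes their modulus is at most $\max|f^{(r-1)}|/(r-1)!$, the maximum being over the convex hull of the nodes.

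We write $\crad(\Omega,z)$ for the conformal radius at $z$ of the component of $\Omega$ containing $z$, and set it to $0$ if $z\notin\Omega$. All such components will be simply connected. We use the Schwarz lemma and the Koebe theorems freely~\cite{Pom92}. In particular $\dist(z,\partial\Omega)\le\crad(\Omega,z)\le4\dist(z,\partial\Omega)$ and $|\nabla_z\crad|\le4$. Also, every holomorphic $g:\DD\to\{|\Im z|<2\}$ satisfies
\begin{equation}\label{eq:bloch}
|g'(\zeta)|\le3/(1-|\zeta|^2).
\end{equation}

\subsection{Derivatives of observables}

For a full-rank state $\rho=\mathrm{diag}(\alpha)$, equip matrices with the inner product $\Tr(B^\dagger\rho^{-1}B')$. The matrices $\sqrt{\alpha_i}E_{ij}$ form an orthonormal basis.

\begin{lemma}\label{lem:parseval}
Let $A$ be a permutation-invariant operator on $m$ copies, and let $F(Z)=\Tr(AZ^{\otimes m})$. If $(B_a)$ is an orthonormal basis of the traceless matrices, then
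\[
\Tr(\rho^{\otimes m}A^\dagger A)-|F(\rho)|^2=\sum_{r=1}^m\frac1{r!\,m^{\downarrow r}}\sum_{a_1,\dots,a_r}\bigl|\mathrm D^rF(\rho)[B_{a_1},\dots,B_{a_r}]\bigr|^2 .
\]
\end{lemma}
\begin{proof}
The identity and the matrices $e_a=B_a^\dagger\rho^{-1}$ form an orthonormal basis for the inner product $\Tr(\rho e^\dagger e')$. Expand $A$ in their tensor products. A product with $e_{a_1},\dots,e_{a_r}$ in $r$ given positions, and identities elsewhere, has coefficient
\[
\Tr\bigl(A\,(B_{a_1}\otimes\dots\otimes B_{a_r}\otimes\rho^{\otimes(m-r)})\bigr)=\mathrm D^rF(\rho)[B_{a_1},\dots,B_{a_r}]/m^{\downarrow r}.
\]
There are $\binom mr$ choices of positions. Apply Parseval's identity.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $f$ be a polynomial, $F(Z)=\Tr f(\sqrt nZ)$ and $x_i=\sqrt n\alpha_i$. Then
\[
\mathrm D^rF(\rho)[E_{i_1j_1},\dots,E_{i_rj_r}]=n^{r/2}\,c(\mathbf i,\mathbf j)\,f'[x_{i_1},\dots,x_{i_r}],
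\]
where $c(\mathbf i,\mathbf j)$ counts the $r$-cycles $\omega\in S_r$ with $j_a=i_{\omega(a)}$ for all $a$.
\end{lemma}
\begin{proof}
Take $f(z)=z^k$ and expand the trace. The first matrix unit has $k$ possible positions. The cyclic order $\omega$ of the units must be one of those counted by $c(\mathbf i,\mathbf j)$. Distributing the other $k-r$ factors among the $r$ gaps gives the complete homogeneous polynomial $h_{k-r}(x_{i_1},\dots,x_{i_r})$. This is the divided difference of $z^{k-1}$.
\end{proof}

\subsection{Band-limited functions}

\begin{lemma}\label{lem:step}
There is an entire function $V$, real on $\R$, such that $e(\xi)=V(\xi)-\one_{\xi>0}$ is odd on $\R\setminus\{0\}$, $\int_\R|e|\le\pi/2+\eta$, and
\[
|V(\xi)-\one_{\Re\xi>0}|\le C_\eta\,e^{|\Im\xi|}(1+|\Re\xi|)^{-3}\qquad(\xi\in\C).
\]
\end{lemma}
\begin{proof}
There is an odd real entire function of exponential type $\pi$ at $L^1$ distance $1$ from $\mathrm{sgn}$~\cite{Vaa85}. Rescaling gives $V_0$ of type $1$, with $V_0-\frac12$ odd, at $L^1$ distance $\pi/2$ from $\one_{\xi>0}$.

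Let $V_1$ be the integral from $-\infty$ of a real even Schwartz function with integral $1$ and Fourier support in $[-1,1]$. Then $V_0-V_1$ is odd, integrable and of type $1$. Take a real even Schwartz $\chi$ with $\chi(0)=1$ and Fourier support in $[-1,1]$, and put
\[
V(\xi)=V_1(\xi)+(V_0-V_1)((1-\beta)\xi)\,\chi(\beta\xi).
\]
As $\beta\to0$ we have $\|V-V_0\|_1\to0$. Moreover $V'$ is Schwartz with Fourier support in $[-1,1]$, so $|V'(\xi)|\le C_\eta e^{|\Im\xi|}(1+|\xi|)^{-4}$. Integrate this along horizontal lines.
\end{proof}

\begin{lemma}\label{lem:combs}
There are positive continuous probability densities $p_0,p_1$ on $\R$, with finite second moments, such that $b(\xi)=\int_{-\infty}^\xi(p_0-p_1)$ has the following properties. It is a Schwartz function, its Fourier transform vanishes on $(-1,1)$, $\int|b|\ge\pi-\eta$, and $|b|\le C_\eta\min\{p_0,p_1\}$.
\end{lemma}
\begin{proof}
Let $\chi$ be a Schwartz probability density with Fourier support in $[-1,1]$. Let $K$ be a $2\pi$-periodic Fej\'er kernel of mean $1$. For $t\in\{0,1\}$ consider $\beta\chi(\beta\xi)K((1+\beta)\xi+t\pi)$. The nonconstant terms of $K$ contribute only frequencies of modulus at least $1$. So both functions are probability densities, and the corresponding $b$ is Schwartz with the required Fourier support.

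Let $A$ be the mean-zero antiderivative of $K(\xi)-K(\xi+\pi)$. The function
\[
b(\xi)-\beta\chi(\beta\xi)A((1+\beta)\xi)/(1+\beta)
\]
has no frequencies in $(-1,1)$, and its derivative has $L^1$ norm $O(\beta)$ for fixed $\chi$ and $K$. By Bohr's inequality its own $L^1$ norm is $O(\beta)$. Hence $\int|b|$ tends to the mean of $|A|$ as $\beta\to0$. As the degree of $K$ grows, $A$ converges in mean to a square wave with values $\pm\pi$. So we may arrange that $\int|b|\ge\pi-\eta/2$. Finally, mix into both densities, with weight $\eta/10$, the density proportional to $(1+\xi^2)^{-2}$.
\end{proof}

\section{Resolution domains}\label{sec:domains}

All measures denoted by $\nu$ are finitely supported and have mass at most $1$. In this section they are supported on $\R_+$. Define
\[
M_{\nu,\kappa}(z)=\int\frac{d\nu(x)}{|z-x|^2+\kappa^2},\qquad M_\nu=M_{\nu,0},\qquad\Lambda_\nu(t)=\{M_\nu>t\},
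\]
and $\val(\nu,\Omega)=\frac{\pi^2}{16}\int\res_\Omega(x)\,d\nu(x)/x$. The kernel $(|z-x|^2+\kappa^2)^{-1}$ is $\kappa^{-3}$-Lipschitz in each variable. Outside $\cS_{\delta/2}$ we have $M_\nu\le(1+4\eta^2)M_{\nu,\kappa}$, and so
\begin{equation}\label{eq:regularize}
\Lambda_\nu(t)\subseteq\{M_{\nu,\kappa}>t-\eta\}\cup\cS_{\delta/2}\qquad(t\le2).
\end{equation}
By Cauchy--Schwarz, every $\sigma$-feasible $\nu$ satisfies
\begin{equation}\label{eq:wsum}
\int w(x)\,d\nu(x)/x\le\bs .
\end{equation}

Call an open set $\Omega\subseteq\cS_2$ \emph{monotone} if $z'\in\Omega$ whenever $z\in\Omega$ and $|z'-x|\le|z-x|$ for all $x\in\R_+$. The sets $\cS_\delta$, and the sets $\{M_{\nu,\kappa}>t\}$ and $\Lambda_\nu(t)$ for $t\ge1/4$, are monotone. So are their unions. A monotone set is symmetric about $\R$ and closed under decreasing $|\Im z|$. It also contains the segment from each of its points to the nearest point of $\R_+$. Write $\sqrt\Omega=\{v\in\C:v^2\in\Omega\}$.

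\begin{lemma}\label{lem:uniformize}
Let $\Omega\supseteq\R_+$ be monotone. Then $\Omega$ is simply connected, and there is an odd conformal bijection $\psi:\ST\to\sqrt\Omega$ that is real and increasing on $\R$. The even surjection $G=\psi^2:\ST\to\Omega$ maps $\R_+$ bijectively onto itself. Moreover:
\begin{enumerate}
\item[(a)] If $s>0$ and $x=G(s)$, then $\res_\Omega(x)=2\sqrt x\crad(\sqrt\Omega,\sqrt x)=\frac4\pi G'(s)$. Also $\crad(\sqrt\Omega,0)^2=\crad(\Omega,0)$.
\item[(b)] $|G'(s)|\le C/(1-|\Im s|)$ on $\ST$, and $|G''|\le C$ on $\R$.
\item[(c)] Suppose $G(s)$ is joined to $\R_+$ by a path of length at most $Aa$ that stays at distance at least $a$ from $\C\setminus\Omega$. Then $\tan^2(\pi|\Im s|/4)\le\tanh A$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\Omega$ deformation retracts onto $\R_+$, so it is simply connected. Let $\varphi:\DD\to\Omega$ be the Riemann map with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry $\varphi([0,1))=\R_+$. The square-root transform $\sqrt{\varphi(\zeta^2)}$ is an odd conformal map onto $\sqrt\Omega$. Compose it with $\zeta=\tanh(\pi s/4)$ to get $\psi$. Part (a) is now the Schwarz lemma. Part (b) follows from \eqref{eq:bloch} and Cauchy's estimate.

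For (c), the hyperbolic density $1/\crad(\Omega,\cdot)$ is at most $1/a$ along the path. Hence, for some $t\in[0,1)$,
\[
\tanh A\ge\Bigl|\frac{\zeta^2-t^2}{1-t^2\zeta^2}\Bigr|=\Bigl|\frac{\zeta-t}{1-t\zeta}\Bigr|\,\Bigl|\frac{\zeta+t}{1+t\zeta}\Bigr| .
\]
Each factor is at least the pseudo-hyperbolic distance from $\zeta$ to $(-1,1)$, which equals $\tan(\pi|\Im s|/4)$.
\end{proof}

The next lemma says that adding a thin neighbourhood of $\R_+$ costs little.

\begin{lemma}\label{lem:thin}
Let $\Omega$ be monotone and $\Omega'=\Omega\cup\cS_\delta$. Then $\res_{\Omega'}(x)\le Cw(x)$. If $g:\DD\to\Omega'$ is admissible at $x$ and $|g'(0)|>32\eta w(x)$, then $g((1-\eta)\DD)\subseteq\Omega$. Furthermore,
\[
\res_{\Omega'}(x)\le\res_\Omega(x)+O(\eta)w(x),\qquad\crad(\Omega',0)\le\crad(\Omega,0)+O(\eta).
\]
\end{lemma}
\begin{proof}
Let $\varphi:\DD\to\Omega'$ be a Riemann map with $\varphi(0)=x$, and let $R=|\varphi'(0)|\le3$. Some $z_0\notin\Omega'$ has $|z_0-x|\le R$, so one of $\pm\sqrt{z_0}$ is within $\sqrt R$ of $\sqrt x$. Thus $\crad(\sqrt{\Omega'},\sqrt x)\le4\sqrt R$, and
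\[
\res_{\Omega'}(x)\le\min\{R,\,8\sqrt{xR}\}.
\]
This proves the first claim. It also shows that the hypothesis on $g$ forces $R>16\eta^2$.

In that case, Koebe's theorems put every $z\in\varphi((1-\eta)\DD)$ at distance at least $R\eta^2/16>\delta$ from $\partial\Omega'$. If $\Im z\ge0$, then $z+i\delta\in\Omega'\setminus\cS_\delta\subseteq\Omega$, so $z\in\Omega$ by monotonicity. The case $\Im z<0$ is symmetric. By subordination, $g((1-\eta)\DD)\subseteq\varphi((1-\eta)\DD)\subseteq\Omega$. Using the map $g((1-\eta)\zeta)$ gives the inequality for resolutions. The same dichotomy on $R$ at $x=0$ gives the inequality for conformal radii.
\end{proof}

\begin{proposition}\label{prop:Phi}
We have $\Phi(\sigma)=\Theta(\bs)$, and for every $t>0$,
\begin{equation}\label{eq:scaling}
\Phi(\sigma/\sqrt t)=\sup\{\val(\nu,\Lambda_\nu(t)):\nu\text{ is $\sigma$-feasible}\}.
\end{equation}
For each $\lambda\in(1,2]$ there is $c(\lambda)>0$ such that $(1+c(\lambda))\Phi(\sigma)\le\Phi(\lambda\sigma)\le\lambda^2\Phi(\sigma)$ for all $\sigma$. In particular, $\Phi$ is an increasing homeomorphism of $(0,\infty)$.
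\end{proposition}
\begin{proof}
The bound $\Phi=O(\bs)$ follows from Lemma~\ref{lem:thin} and \eqref{eq:wsum}. For the reverse bound let $\nu$ be the unit mass at $x=1/\sigma$. Use $g(\zeta)=x+\zeta$ if $x\ge1$, and $g(\zeta)=(\sqrt x+\zeta/3)^2$ if $x<1$.

Pushing $\nu$ forward by $x\mapsto\sqrt t\,x$ gives a measure $\nu'$ with $\Lambda_{\nu'}=\sqrt t\,\Lambda_\nu(t)$. This proves \eqref{eq:scaling}. If $\nu$ is $\lambda\sigma$-feasible, push it forward by $x\mapsto x/\lambda$ and multiply it by $\lambda^{-2}$. The result is $\sigma$-feasible, its domain is $\Lambda_\nu/\lambda$, and its value is $\lambda^{-2}\val(\nu,\Lambda_\nu)$. So $\Phi(\lambda\sigma)\le\lambda^2\Phi(\sigma)$.

For the remaining inequality let $\Omega'=\Lambda_\nu(\lambda^{-2})\cup\cS_\delta$. Take $z\in\Lambda_\nu$ with $\ell=\dist(z,\R_+)>0$, and consider the segment from $z$ to its nearest point in $\R_+$. Every $z'$ within $(\lambda-1)\ell$ of this segment satisfies $|z'-x|\le\lambda|z-x|$ for all $x\in\R_+$, and so lies in $\Omega'$. Lemma~\ref{lem:uniformize}(c) for $\Omega'$ now gives $\sqrt{\Lambda_\nu}\subseteq\psi((1-c)\ST)$, with $c>0$ depending only on $\lambda$. By the Schwarz lemma, $\res_{\Lambda_\nu}\le(1-c)\res_{\Omega'}$. Let $\eta\to0$ in Lemma~\ref{lem:thin} and apply \eqref{eq:scaling}.
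\end{proof}

Under \eqref{eq:regime}, the proposition implies
\begin{equation}\label{eq:negligible}
d/\log^2d=o(\sqrt n\,\eps_*).
\end{equation}
So errors of total size $O_\eta(d/\log^2d)$ in the rescaled eigenvalues can be ignored.

\section{Construction and Proofs of Main Results}\label{sec:construction}

Our hard instances are indexed by a cube. We first round a nearly extremal measure to a small number of well-separated sites. Let $\tau>0$ be sufficiently small as a function of $\eta$, and put $x_-=\tau\min\{1,1/\sigma\}$.

\begin{lemma}\label{lem:sites}
For large $d$ there are $J=O_\eta(\log\log d)$ sites $y_j$, weights $m_j\ge0$, and holomorphic maps $g_j:\DD\to\C$ with the following properties, where $\nu_1=\sum_jm_jy_j\delta_{y_j}$.
\begin{enumerate}
\item[(i)] $\sum_jm_j\le(1-3\eta)\sigma$, $\sum_jm_jy_j\le1-2\eta$, and $x_-\le y_j\le C_\eta(1+1/\sigma)$. The intervals $W_j\subseteq\R_+$ with centre $y_j$ and radius $c_\eta w(y_j)^2$ are disjoint.
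\item[(ii)] $g_j(0)=y_j$, $|g_j-y_j|\le C_\eta$, $0\le g_j'(0)\le Cw(y_j)$, and $g_j>0$ on $(-1,1)$.
\item[(iii)] If $g_j$ is not constant, then $M_{\nu_1,\kappa}>1+3\eta$ on $g_j(\DD)$, and $g_j\ge\sqrt n/d^2$ on $(-1,1)$.
\item[(iv)] $\frac{\pi^2}{16}\sum_jm_jg_j'(0)\ge(1-O(\eta))\Phi(\sigma)$, and no term of the sum exceeds $\tau$ times the whole.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a near-maximizer in \eqref{eq:scaling} for $t=(1+5\eta)/(1-3\eta)$, and multiply it by $1-3\eta$ to get $\nu_0$. Put $dm=d\nu_0/x$, $\Omega=\{M_{\nu_0,\kappa}>1+4\eta\}$ and $\Omega'=\Omega\cup\cS_\delta$. By \eqref{eq:regularize} and Proposition~\ref{prop:Phi}, $\val(\nu_0,\Omega')\ge(1-O(\eta))\Phi(\sigma)$.

Call an atom $x$ \emph{active} if $x_-\le x\le1/(\tau\sigma)$ and $\res_{\Omega'}(x)>64\eta w(x)$. The atoms below $x_-$ contribute $O(\sigma\sqrt{x_-})$ to the value. Those above $1/(\tau\sigma)$ form a $\tau\sigma$-feasible measure. So by \eqref{eq:wsum} the inactive atoms contribute only $O(\eta+\sqrt\tau)\bs$.

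For each active $x$, Lemma~\ref{lem:thin} gives an admissible $g_x:\DD\to\Omega$ with $g_x'(0)\ge(1-\eta)^2\res_{\Omega'}(x)$. It has the form $g((1-\eta)\zeta)$, so $|g_x-x|\le3/\eta$ by \eqref{eq:bloch}. Since $M_{\nu_0,\kappa}(x)>1$, we also have
\begin{equation}\label{eq:heavy}
\kappa^2/2\le\nu_0([x-2,x+2])\le(x+2)\sigma .
\end{equation}
In particular, the active atoms are covered by $O_\eta(1)$ unit intervals.

Form cells $[a_k,a_{k+1})$, where $a_0=x_-$ and $a_{k+1}=a_k+\tau\min\{1,a_k\}$. Keep only the cells within distance $1/\tau$ of an active atom. There are $O_\eta(\log\log d)$ of them. For each kept cell $k$, divide its $m$-mass equally among $\lceil1/\tau\rceil$ sites, namely the left endpoints of an equal subdivision of cell $k+2$. Mass at $x$ thereby moves to the right by at least $\tau x_-$ and at most $4\tau\min\{1,x\}$. If cell $k$ has an active atom, choose one, $x$, with the largest $g_x'(0)$, and set $g_j=g_x+y_j-x$ at each of these sites. Otherwise set $g_j\equiv y_j$. Properties (i), (ii) and (iv) follow directly.

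For (iii), we start from $M_{\nu_0,\kappa}>1+4\eta$ on $g_x(\DD)$. The atoms below $x_-$ have $\nu_0$-mass at most $\sigma x_-\le\tau$, so discarding them costs at most $\tau/\kappa^2$. Discarding the distant cells costs at most $(1/\tau-3/\eta)^{-2}$. Moving $m$-mass to the right only increases the corresponding $\nu$-weights. The displacements of the atoms and of $g_x$ cost at most $8\tau/\kappa^3$. For small $\tau$ the total cost is below $\eta$.

Finally, on $(-1,1)$ we have $g_j\ge\tau x_-$, and also $g_j\ge\kappa^2/(2\sigma)-2-3/\eta$ by \eqref{eq:heavy}. The second bound exceeds $\sqrt n/d^2=1/(\sigma d)$ when $\sigma\le c_\eta$. The first exceeds it when $c_\eta\le\sigma\le\log^2d$.
\end{proof}

Until the end of Section~\ref{sec:separation}, let $L=(1+\eta)\log d$. Take $p_0,p_1,b$ from Lemma~\ref{lem:combs}. For $t\in[0,1]$ let $Q_t$ be the quantile function of $p_t=(1-t)p_0+tp_1$. Define
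\[
d_j=\lfloor\sqrt n\,m_j\rfloor,\qquad
\xi_{j,i}(t)=d_j\int_{(i-1)/d_j}^{i/d_j}Q_t(v)\,dv\quad(1\le i\le d_j),\qquad
\phi_j(\xi)=g_j\Bigl((1-\eta)\tanh\frac{\pi\xi}{4L}\Bigr).
\]

\begin{definition}
For $\mathbf t\in[0,1]^J$, put $x_{j,i}=\phi_j(\xi_{j,i}(t_j))$. The spectrum $\alpha(\mathbf t)$ consists of the numbers $\alpha_{j,i}=x_{j,i}/\sqrt n$, one further eigenvalue $\alpha_0=1-\sum_{j,i}\alpha_{j,i}$, and zeros. We write $x_0=\sqrt n\alpha_0$ and $\nu_{\mathbf t}=\sum_{j,i}\alpha_{j,i}\delta_{x_{j,i}}$.
\end{definition}

We check that this is a valid spectrum. With $c_j=(1-\eta)\frac\pi4g_j'(0)$, Taylor's theorem and Jensen's inequality give
\begin{equation}\label{eq:linearize}
|\phi_j(\xi)-y_j-c_j\xi/L|\le C_\eta\xi^2/L^2\quad(\xi\in\R),\qquad\sum_i\xi_{j,i}(t)^2\le C_\eta d_j .
\end{equation}
By \eqref{eq:regime}, $Lw(y_j)\ge L\sqrt{x_-}\to\infty$. Hence $\sum_i|x_{j,i}-y_j|=o(d_j\min\{1,y_j\})$, uniformly in $j$ and $\mathbf t$. So for large $d$ there are at most $d$ nonzero entries, $\alpha_0\ge\eta$, and $0<\alpha_{j,i}\le d^{-1/2}$.

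The function $x\mapsto x/(|z-x|^2+\kappa^2)$ is $O_\eta(1+y_j)$-Lipschitz on $[0,y_j+C_\eta]$. Rounding the multiplicities loses $\nu$-mass at most $Jd^{-1/2}$. Therefore
\begin{equation}\label{eq:stable}
\sup_{\mathbf t,z}|M_{\nu_{\mathbf t},\kappa}(z)-M_{\nu_1,\kappa}(z)|=o(1).
\end{equation}

\subsection{Proofs of main results}

An \emph{invariant test} is an operator $0\preceq A\preceq I$ on $n$ copies that commutes with all permutations and all $U^{\otimes n}$. Its acceptance probability depends only on the spectrum. Section~\ref{sec:indist} shows that no such test distinguishes our instances.

\begin{theorem}\label{thm:indist}
The acceptance probabilities of an invariant test on $\alpha(\mathbf t)$ and $\alpha(\mathbf t')$ differ by $O_\eta(J/L)=o(1)$, uniformly in the test and in $\mathbf t,\mathbf t'\in[0,1]^J$.
\end{theorem}

Section~\ref{sec:separation} shows that the error of any estimate splits over the coordinates of the cube.

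\begin{proposition}\label{prop:separation}
Let $\Delta_j=(\pi-2\eta)c_jm_j/(2L)$. For each $\wh\alpha\in\R_+^d$ there are functions $X_j:\{0,1\}\to\R_+$ with $X_j(0)+X_j(1)\ge\Delta_j$ and
\[
\dtv(\wh\alpha,\alpha(\mathbf t))\ge\sum_jX_j(t_j)-o(\eps_*)\qquad(\mathbf t\in\{0,1\}^J).
\]
The error term is uniform in $\wh\alpha$ and $\mathbf t$.
\end{proposition}

The algorithm is given in Section~\ref{sec:estimator}.

\begin{theorem}\label{thm:upper}
Under \eqref{eq:regime}, there is an algorithm using $n$ copies whose output is a probability vector $\wh\alpha$ with $\dtv(\wh\alpha,\spec\rho)\le(1+O(\eta))\eps_*$ with probability $1-o(1)$, uniformly in $\rho$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any algorithm on $n$ copies, with $(d,n)$ satisfying \eqref{eq:regime}. Precede it by a random permutation of the copies and by $U^{\otimes n}$ for a Haar-random $U$. This does not lower its worst-case success probability, and it turns every event about the output into an invariant test. Draw $\mathbf t$ uniformly from $\{0,1\}^J$. By Theorem~\ref{thm:indist}, we may treat $\wh\alpha$ as independent of $\mathbf t$, at a cost of $o(1)$ in probability.

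By Lemma~\ref{lem:sites}(iv), the sum $\Delta=\sum_j\Delta_j$ is at least $(2-O(\eta))\eps_*$, and $\Delta_j\le\tau\Delta$. Given $\wh\alpha$, the variables $\min\{X_j(t_j),\Delta_j\}$ are independent. Their sum has mean at least $\Delta/2$ and variance at most $\tau\Delta^2$. By Chebyshev's inequality it is below $(\frac12-\eta)\Delta$ with probability at most $\tau/\eta^2\le\eta$. So on some state the algorithm attains error $(1-C\eta)\eps_*$ with probability at most $\eta+o(1)$.

Now let $\sigma_0=\Phi^{-1}(\eps\log d)$, which is $o(\log^2d)$ because $\eps\to0$. Fix $\lambda\in(1,2]$. For $n=\lceil\lambda^2d^2/\sigma_0^2\rceil$, Proposition~\ref{prop:Phi} gives $\eps_*\le\eps/(1+c(\lambda))$. For $n=\lfloor\lambda^{-2}d^2/\sigma_0^2\rfloor$ it gives $\eps_*\ge(1+c(\lambda))\eps$. Choose $\eta$ small in terms of $\lambda$ and $\mathsf p$. Theorem~\ref{thm:upper} and the previous paragraph show that $n_{\mathsf p}(d,\eps)$ eventually lies between these two values. Let $\lambda\to1$.
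\end{proof}

Finally, Section~\ref{sec:constants} finds the behaviour of $\Phi$ at both ends.

\begin{proposition}\label{prop:constants}
With suprema over finitely supported probability measures, let
\[
K_{\rm bulk}=\sup_{\nu\text{ on }\R}\int\crad(\Lambda_\nu,x)\,d\nu(x),\qquad
K_{\rm edge}=\sup_{\nu\text{ on }\R_+}\nu(\{0\})\crad(\Lambda_\nu,0).
\]
Then $\Phi(\sigma)\sim\frac{\pi^2}{16}K_{\rm bulk}\,\sigma$ as $\sigma\to0$, and $\Phi(\sigma)\sim\frac{\pi^2}8\sqrt{K_{\rm edge}\,\sigma}$ as $\sigma\to\infty$. Moreover $1<K_{\rm bulk}\le4/\pi$ and $1<K_{\rm edge}^2\le3456/3125$.
\end{proposition}

Theorem~\ref{thm:regimes} follows on substituting into Theorem~\ref{thm:main}, with
\[
C_{\rm edge}=(\pi^2/8)^4K_{\rm edge}^2,\qquad C_{\rm bulk}=(\pi^2/16)^2K_{\rm bulk}^2 .
\]
Its last assertion holds because otherwise there would be a sequence of counterexamples with $\eps\to0$ and $\eps\log d\to\infty$.

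\section{Statistical Indistinguishability}\label{sec:indist}

For a set $S$ of indices, write $\alpha^S=\prod_{i\in S}\alpha_i$, and let $u[S]$ be the divided difference of $u$ at $(x_i)_{i\in S}$. Theorem~\ref{thm:indist} follows from two lemmas, which we prove afterwards.

\begin{lemma}\label{lem:gradient}
Let $F$ be the acceptance probability of an invariant test. For each spectrum $\alpha=x/\sqrt n$ there is a real polynomial $u$ such that the derivative of $F$ in any direction $\dot x$ with $\sum_i\dot x_i=0$ equals $\sum_iu(x_i)\dot x_i$, and
\begin{equation}\label{eq:bessel}
\sum_{S\ne\emptyset}(|S|-1)!\,\alpha^S\,|u[S]|^2\le1 .
\end{equation}
\end{lemma}

\begin{lemma}[Holomorphic continuation]\label{lem:continue}
Suppose that $u$ satisfies \eqref{eq:bessel}. Let $\mathcal I$ be a set of indices with $0<\alpha_i\le d^{-1/2}$, let $\nu=\sum_{i\in\mathcal I}\alpha_i\delta_{x_i}$, and let $\Omega=\{M_{\nu,\kappa}>1+\eta\}$. For $d$ large in terms of $\eta$, there is a holomorphic function $h$ on $\Omega$ with $|h|\le C_\eta$ and
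\[
|h(x_i)-u(x_i)|\le d^{-5}\alpha_i^{-1/2}\qquad(i\in\mathcal I,\ x_i\in\Omega).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:indist}]
It suffices to show that $|\partial F/\partial t_j|=O_\eta(1/L)$ at every $\mathbf t$. We may assume that $g_j$ is not constant and that $d_j\ge1$. Dots denote derivatives in $t=t_j$. Differentiating the definition of the quantile function gives $\dot Q_t=b(Q_t)/p_t(Q_t)$. Hence $|\dot Q_t|\le C_\eta$ and $|\dot\xi_{j,i}|\le C_\eta$. By Lemma~\ref{lem:gradient},
\[
\frac{\partial F}{\partial t_j}=\sum_i\bigl(u(x_{j,i})-u(x_0)\bigr)\phi_j'(\xi_{j,i})\,\dot\xi_{j,i}.
\]
The term $S=\{0\}$ of \eqref{eq:bessel} shows that $|u(x_0)|\le\eta^{-1/2}$.

Apply Lemma~\ref{lem:continue} to $\nu_{\mathbf t}$. By Lemma~\ref{lem:sites}(iii) and \eqref{eq:stable}, we have $g_j(\DD)\subseteq\Omega$ and $\alpha_{j,i}\ge d^{-2}$. So, up to an error $O_\eta(d^{-3})$, the derivative equals $\sum_iH(\xi_{j,i})\dot\xi_{j,i}$, where
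\[
H(\xi)=\bigl(h(\phi_j(\xi))-u(x_0)\bigr)\phi_j'(\xi)=L^{-1}\Psi(\xi/L).
\]
The function $(h\circ g_j-u(x_0))g_j'$ and its derivative are $O_\eta(1)$ on the closed disc of radius $1-\eta$. The chain rule contributes a factor $\mathrm{sech}^2(\pi s/4)$ to $\Psi(s)$. So $\Psi$ is holomorphic on the closure of $\ST$, and $|\Psi|+|\Psi'|\le C_\eta e^{-|\Re s|}$ there. Shifting the contour to $\Im s=\pm1$ for the second estimate, we get
\begin{equation}\label{eq:H}
\int_\R|H'|\le C_\eta/L,\qquad|\wh H(\lambda)|=|\wh\Psi(L\lambda)|\le C_\eta e^{-L|\lambda|}.
\end{equation}

The point $\xi_{j,i}$ lies in the image under $Q_t$ of the $i$th quantile cell, and these images have disjoint interiors. Therefore
\[
\Bigl|\sum_iH(\xi_{j,i})\dot\xi_{j,i}-d_j\int_0^1H(Q_t(v))\dot Q_t(v)\,dv\Bigr|\le\sup|\dot Q_t|\int_\R|H'|=O_\eta(1/L).
\]
The integral over $v$ equals $\int_\R Hb$. Since $\wh b$ vanishes on $(-1,1)$, Parseval's identity and \eqref{eq:H} bound it by $C_\eta e^{-L}$. Finally, $d_je^{-L}\le d^{-\eta}$.
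\end{proof}

\subsection{Proofs of Lemmas \ref{lem:gradient} and \ref{lem:continue}}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
The polynomial $F(Z)=\Tr(AZ^{\otimes n})$ is invariant under conjugation. So it is a real polynomial in the traces $T_k=\Tr(\sqrt nZ)^k$ with $k\le n$. Let
\[
u(z)=\sum_{k=1}^nkz^{k-1}\frac{\partial F}{\partial T_k}(\rho)-\bar u,
\]
with the constant $\bar u$ chosen so that $\sum_i\alpha_iu(x_i)=0$. The first claim is the chain rule. By continuity, it suffices to prove \eqref{eq:bessel} for full-rank $\rho$.

Apply Lemma~\ref{lem:parseval}, whose left side is at most $1$. The traceless direction $\sum_i\alpha_iu(x_i)E_{ii}$ shows that the term $r=1$ is at least $\sum_i\alpha_iu(x_i)^2$.

For $r\ge2$, use a basis containing all $\sqrt{\alpha_i}E_{ij}$ with $i\ne j$. Keep only the tuples $(\sqrt{\alpha_{i_a}}E_{i_ai_{\omega(a)}})_{a\le r}$ in which $i_1,\dots,i_r$ are distinct and $\omega$ is an $r$-cycle. No proper nonempty subfamily of such a tuple forms a cycle. By Lemma~\ref{lem:cycle}, every $T_k$ has zero derivative along such a subfamily. So only the first derivatives of $F$ in the $T_k$ survive in the chain rule, and the derivative of $F$ along the tuple is $n^{r/2}\sqrt{\alpha^S}\,u[S]$, where $S=\{i_1,\dots,i_r\}$. Each $S$ arises from $r!\,(r-1)!$ tuples, and $n^r\ge n^{\downarrow r}$. This accounts for all sets with $|S|\le n$. For larger sets $u[S]=0$, because $\deg u<n$.
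\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:continue}]
All indices below range over $\mathcal I$. Let $I_S$ be the Hermite interpolation polynomial of $u$ at $(x_i)_{i\in S}$, with $I_\emptyset=0$. Newton's formula says that
\[
I_{S\cup\{i\}}(z)-I_S(z)=u[S\cup\{i\}]\prod_{j\in S}(z-x_j)\qquad(i\notin S).
\]
For $z\in\Omega$ and $0\le R\le\log^2d$, write $M=M_{\nu,\kappa}(z)$ and
\[
q_i=\frac{\alpha_i}{(|z-x_i|^2+\kappa^2)M},\qquad\theta_i=\frac{Rq_i}{1+Rq_i}.
\]
Then
\begin{equation}\label{eq:q}
\sum_iq_i=1,\qquad q_i\le\frac{\alpha_i}{\kappa^2},\qquad|\nabla_zq_i|\le\frac{2q_i}\kappa,\qquad\sum_i\frac{q_i^2|z-x_i|^2}{\alpha_i}\le\frac1M .
\end{equation}
Let $S$ contain each $i$ independently with probability $\theta_i$, and put $U_R(z)=\E\,I_S(z)$. This is a polynomial in $z$ and the $\theta_i$. Its partial derivative in $\theta_i$ is
\[
D_i=\E\Bigl[u[S\cup\{i\}]\prod_{j\in S}(z-x_j)\Bigm|i\notin S\Bigr].
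\]

We now bound $D_i$. Given $i\notin S$, a particular set $S$ has probability $R^{|S|}\prod_{j\in S}q_j\big/\prod_{j\ne i}(1+Rq_j)$. The denominator is at least $\exp(R-Rq_i-R^2\max_jq_j)\ge e^{R-1}$. Apply Cauchy--Schwarz to the sets of each size $r$, and use the last bound in \eqref{eq:q}:
\[
|D_i|\le e^{1-R}\sum_{r\ge0}R^r\Bigl(\sum_{|S|=r,\ i\notin S}\alpha^S|u[S\cup\{i\}]|^2\Bigr)^{1/2}\Bigl(\frac{M^{-r}}{r!}\Bigr)^{1/2}.
\]
By \eqref{eq:bessel}, $\sum_i\alpha_i\sum_{|S|=r,\,i\notin S}\alpha^S|u[S\cup\{i\}]|^2\le(r+1)/r!$. Minkowski's inequality therefore yields
\begin{equation}\label{eq:Di}
\Bigl(\sum_i\alpha_i|D_i|^2\Bigr)^{1/2}\le e^{1-R}\sum_{r\ge0}\sqrt{r+1}\,\frac{(R/\sqrt M)^r}{r!}\le e\,(1+R)e^{-cR},
\end{equation}
where $c=1-(1+\eta)^{-1/2}>0$. In particular $\sum_iq_i|D_i|\le C_\eta(1+R)e^{-cR}$.

This has three consequences. First, $U_0=0$ and $|\partial_RU_R|\le\sum_iq_i|D_i|$, so $|U_R|\le C_\eta$. Second, $U_R$ depends on $\bar z$ only through the $\theta_i$, so $|\bar\partial U_R|\le(2R/\kappa)\sum_iq_i|D_i|$. Third, at $z=x_i$ we have $u(x_i)-U_R(x_i)=(1-\theta_i)D_i$.

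Take $R=\log^2d$. By \eqref{eq:Di}, $|\bar\partial U_R|\le d^{-6}$ on $\Omega$, and $|u(x_i)-U_R(x_i)|\le d^{-6}\alpha_i^{-1/2}$ for $x_i\in\Omega$. The set $\Omega$ lies in $\ST$, so its area is at most $\int_\ST M_{\nu,\kappa}\,dA\le2\pi/\kappa$. Hence
\[
h(z)=U_R(z)-\frac1\pi\int_\Omega\frac{\bar\partial U_R(\zeta)}{z-\zeta}\,dA(\zeta)
\]
is holomorphic on $\Omega$ and differs from $U_R$ by $O_\eta(d^{-6})$.
\end{proof}

\section{Spectral Separation}\label{sec:separation}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
For $t\in\{0,1\}$ let $N_{j,t}(y)=\#\{i:\phi_j(\xi_{j,i}(t))>y\}-d_j\one_{y<y_j}$. We first show that this function is concentrated on $W_j$. Let $\ell_j=c_\eta w(y_j)^2$ be the radius of $W_j$. Using \eqref{eq:linearize}, the inequality $(a-\ell)_+\le a^2/\ell$, and $c_j\le Cw(y_j)$, we obtain
\begin{equation}\label{eq:leak}
\int_{\R_+\setminus W_j}|N_{j,t}|\le\sum_i\bigl(|\phi_j(\xi_{j,i}(t))-y_j|-\ell_j\bigr)_+=O_\eta(d_j/L^2).
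\end{equation}

Next, the averages of $Q_0-Q_1$ over equal cells converge to $Q_0-Q_1$ in $L^1$ as the cells shrink. Also $\int_0^1|Q_0-Q_1|=\int|b|\ge\pi-\eta$. Hence $\sum_i|\xi_{j,i}(0)-\xi_{j,i}(1)|\ge(\pi-2\eta)d_j-O_\eta(1)$. The linearized lists $(y_j+c_j\xi_{j,i}(t)/L)_i$ are sorted, so \eqref{eq:linearize} and \eqref{eq:leak} give
\begin{equation}\label{eq:gap}
\int_{W_j}|N_{j,0}-N_{j,1}|\ge2\sqrt n\,\Delta_j-e_j,\qquad e_j=C_\eta(1+d_j/L^2).
\end{equation}

Let $\wh N$ be the counting function of $\sqrt n\,\wh\alpha$, and let $N^*(y)=1+\sum_jd_j\one_{y<y_j}$. Define
\[
X_j(t)=\frac1{2\sqrt n}\Bigl(e_j+\int_{W_j}|\wh N-N^*-N_{j,t}|\Bigr).
\]
Then $X_j(0)+X_j(1)\ge\Delta_j$ by \eqref{eq:gap}. The point $x_0\ge\eta\sqrt n$ lies to the right of every $W_j$. So on these intervals the counting function of $\sqrt n\,\alpha(\mathbf t)$ is $N^*+\sum_jN_{j,t_j}$. Since the intervals are disjoint, \eqref{eq:leak} gives
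\[
2\sqrt n\,\dtv(\wh\alpha,\alpha(\mathbf t))\ge2\sqrt n\sum_jX_j(t_j)-O_\eta(J+d/L^2).
\]
The last term is $o(\sqrt n\,\eps_*)$ by \eqref{eq:negligible}.
\end{proof}

\section{The Matching Estimator}\label{sec:estimator}

In this section $L=(1-\eta)\log d$.

\subsection{Useful Lemmas}

For a tuple $\mathbf i=(i_1,\dots,i_r)$, let $\st(\mathbf i)$ be the number of permutations in $S_r$ that fix it. Appending an index multiplies $\st$ by one plus the number of earlier occurrences of that index. Hence, for numbers $\mu_i\ge0$,
\begin{equation}\label{eq:stab}
\sum_{\mathbf i}\st(\mathbf i)\,\mu_{i_1}\cdots\mu_{i_r}\le\prod_{l=0}^{r-1}\Bigl(\sum_i\mu_i+l\max_i\mu_i\Bigr).
\end{equation}

\begin{lemma}\label{lem:entire}
Suppose a state commutes with a known projector $\Pi$ and has eigenvalues $\alpha_i=x_i/\sqrt n$ on its range. A single measurement on $m$ copies yields, for every entire $f$, an estimate of $\sum_if(x_i)$ with root-mean-square error at most
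\[
\Bigl(\sum_{r=1}^m\cV_r(f)\Bigr)^{1/2}+(d+m)4^{-m}\max_{|z|=8\sqrt n}|f(z)|,
\]
where
\[
\cV_r(f)=\frac{n^r}{r\,m^{\downarrow r}}\sum_{\mathbf i}\st(\mathbf i)\,\alpha_{i_1}\cdots\alpha_{i_r}\,|f'[x_{i_1},\dots,x_{i_r}]|^2 .
\]
Moreover,
\begin{equation}\label{eq:crude}
\cV_r(f)\le\frac{(en/m)^r}{(r-1)!}\max_{[0,\max_ix_i]}|f^{(r)}|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We use the moment observables of~\cite{PSTW26,BST26}. For $k\le m$, let $A_k$ be the average, over ordered $k$-tuples of distinct copies, of the cyclic shift of those copies multiplied by $\Pi^{\otimes k}$. Its mean on $Z^{\otimes m}$ is $\Tr(\Pi Z\Pi)^k$ whenever $\Tr Z=1$. Each $A_k$ commutes with $\Pi$ on every copy. On the subspace where a given set of copies lies in the range of $\Pi$ and the others lie in its kernel, $A_k$ is a multiple of a class sum of the symmetric group of that set. So the $A_k$ are commuting Hermitian operators, and we measure them jointly.

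For a polynomial $f$ of degree at most $m$, this gives an unbiased estimate of $\sum_if(x_i)$. Its variance is given by Lemma~\ref{lem:parseval}, where by continuity we may assume full rank. Derivatives in traceless directions may be computed from $\Tr f(\sqrt n\,\Pi Z\Pi)$. Enlarging the traceless space to all matrices only increases the sum, and we may then use the basis $\sqrt{\alpha_i}E_{ij}$. In Lemma~\ref{lem:cycle} we have $c(\mathbf i,\mathbf j)\le\st(\mathbf i)$ and $\sum_{\mathbf j}c(\mathbf i,\mathbf j)=(r-1)!$. So the variance is at most $\sum_r\cV_r(f)$. Inequality \eqref{eq:crude} follows from \eqref{eq:stab} and $m^{\downarrow r}\ge(m/e)^r$.

For entire $f$, use its Taylor polynomial of degree $m$. Let $B=\max_{|z|=8\sqrt n}|f|$. The remainder is at most $4^{-m}B$ on $|z|\le2\sqrt n$, so the bias is at most $d\,4^{-m}B$. On $[0,\sqrt n]$ the $r$th derivative of the remainder is at most $r!\,n^{-r/2}4^{-m}B$. Hence its $\cV_r$ is at most $r\,16^{-m}B^2$. Since $(\sum_r\cV_r)^{1/2}$ is a seminorm, the lemma follows.
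\end{proof}

In our applications $m\ge\eta n$ and $\log B=O_\eta(\sqrt n\log^2d)$. The truncation term is then at most $e^{-m}$, and we omit it. The next lemma lets us approximate by entire functions on unbounded domains.

\begin{lemma}\label{lem:peak}
For $0<a<1$ let $\mathcal K=\{z:|\Im z|\le4,\ \dist(z,i\R_+)\ge a\}$. There is an entire function $P$ with $P(0)=1$, with $|P(z)|\le C_ae^{C_a|\Im z|}$ on $\C$, and with $|P(z)|\le1/(2+2|z|)$ on $\mathcal K$.
\end{lemma}
\begin{proof}
Let $E(z)=\int_0^z(\cosh20-\cos\zeta)/(\zeta^2+400)\,d\zeta$. This function is entire, and $|E(z)|\le Ce^{|\Im z|}$. On the strip $|\Im z|\le4$, the numerator and denominator of $E'$ both have argument less than $\pi/4$ in modulus, so $\Re E'>0$. Thus $E$ is injective on the strip, and $\Re E$ increases strictly along horizontal lines. So $E$ extends to a continuous injection of the strip together with its two ends $\pm\infty$.

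The image of $\mathcal K\cup\{\pm\infty\}$ is a closed topological disc that does not contain $E(0)$. By Runge's theorem, some polynomial $p$ has $p(E(0))=1$ and is as small as we like on this disc. Take $P(z)=p(E(z))\sin(z)/z$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We use three batches, of $\lceil\eta n\rceil$, $\lceil\eta n\rceil$ and $n$ copies. By Proposition~\ref{prop:Phi}, rescaling $n$ to absorb the first two batches changes $\eps_*$ by a factor $1+O(\eta)$. In each step we condition on the success of the earlier ones.

\paragraph{Step 1: removing the large eigenvalues.}
Measure the first batch with the uniform POVM, and let $\wh\rho$ be the average of the matrices $(d+1)|v\rangle\langle v|-I$, as in~\cite{GKKT20}. These matrices have mean $\rho$, and their norm and matrix variance are $O(d)$. Put $\beta=\sqrt d\log d$. By the matrix Bernstein inequality, $\|\wh\rho-\rho\|_\infty\le\beta/\sqrt n$ with probability $1-o(1)$.

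Let $\Pi^\perp$ project onto the top $\ell=\lceil d^{1/4}\rceil$ eigenvectors of $\wh\rho$, and let $\Pi=I-\Pi^\perp$. The matrix
\[
\rho-(\Pi^\perp\wh\rho\,\Pi^\perp+\Pi\rho\Pi)=(\rho-\wh\rho)-\Pi(\rho-\wh\rho)\Pi
\]
has rank at most $2\ell$, and so has trace norm at most $4\ell\beta/\sqrt n$. By Mirsky's inequality, the same bound holds for the $\ell_1$ distance between the two sorted spectra. Note that $\ell\beta=d^{3/4+o(1)}$ is negligible by \eqref{eq:negligible}.

From now on, $\alpha_i=x_i/\sqrt n$ for $i\le d-\ell$ are the eigenvalues of $\Pi\rho\Pi$ on the range of $\Pi$. Let $N$ be the counting function of $x$, and let $\nu=\sum_i\alpha_i\delta_{x_i}$, which is $\sigma$-feasible. We dephase all remaining copies with respect to $\{\Pi,\Pi^\perp\}$, so that Lemma~\ref{lem:entire} applies.

By Weyl's inequality, $\alpha_i\le2d^{-1/4}$, and $\wh\rho$ determines each $x_i$ to within $\beta$. So we know a set $Y\subseteq\R_+$ of length at most $4\beta d$ such that every $y\in\R_+\setminus Y$ is at distance at least $\beta$ from all the $x_i$. We also know $N$ exactly outside $Y$.

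\paragraph{Step 2: learning the domain.}
Choose $T$ with $2e^{-\kappa T}/\kappa^2\le\eta/2$. Apply Lemma~\ref{lem:entire} to the second batch, with $f(z)=ze^{i\xi z}/\sqrt n$ for $|\xi|\le T$. By \eqref{eq:crude}, this estimates $\int e^{i\xi x}d\nu$ with root-mean-square error $O_\eta(d^{-1/4})$. With probability $1-o(1)$, the $L^1[-T,T]$ error is at most $d^{-1/8}$.

Choose any finitely supported $\wt\nu$ on $\R_+$, of mass at most $1$, that fits the estimates to this accuracy. Since $(v^2+c^2)^{-1}=\frac1{2c}\int e^{i\xi v-c|\xi|}d\xi$ for $c>0$, we get
\[
\sup_z|M_{\wt\nu,\kappa}-M_{\nu,\kappa}|\le d^{-1/8}/\kappa+2e^{-\kappa T}/\kappa^2\le\eta .
\]
Define the known monotone sets
\[
\Omega_0=\{M_{\wt\nu,\kappa}>1-3\eta\}\cup\cS_{\delta/2},\qquad\Omega=\{M_{\wt\nu,\kappa}>1-4\eta\}\cup\cS_\delta .
\]
Write $\Omega_0[c]$ for the open $c$-neighbourhood of $\Omega_0$, and put $a=\eta\kappa^3/5$. By \eqref{eq:regularize},
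\begin{equation}\label{eq:nested}
\Lambda_\nu(1-\eta)\subseteq\Omega_0,\qquad\Omega_0[5a]\subseteq\Omega\subseteq\Lambda_\nu(1-5\eta)\cup\cS_\delta .
\end{equation}

\paragraph{Step 3: smoothed counting functions.}
Take $G:\ST\to\Omega$ from Lemma~\ref{lem:uniformize}, and $V,e$ from Lemma~\ref{lem:step}. For $y=G(v)$ with $v\ge0$, define
\[
f_y(G(s))=V(L(s-v))+V(L(-s-v)).
\]
The right side is even in $s$, so $f_y$ is a well-defined holomorphic function on $\Omega$. Write $x_i=G(s_i)$ with $s_i\ge0$. The bias at $y$ is
\[
B(y)=\sum_if_y(x_i)-N(y)=\sum_i\bigl[e(L(s_i-v))+e(L(-s_i-v))\bigr].
\]
Substitute $y=G(v)$, and replace $v$ by $-v$ in the second term. Since $e$ and $G'$ are odd and $|G''|\le C$, we obtain
\begin{align*}
\int_0^\infty|B|&\le\sum_i\int_\R|e(L(s_i-v))|\,|G'(v)|\,dv\le\frac{\pi/2+\eta}L\sum_iG'(s_i)+O_\eta(d/L^2),\\
\int_0^\infty B&=\sum_i\int_\R e(L(s_i-v))\,G'(v)\,dv=O_\eta(d/L^2).
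\end{align*}
For $y\notin Y$ we have $|v-s_i|\ge\beta/C$, so $\int_{\R_+\setminus Y}|B|=O_\eta(d/L^2)$ as well.

By Lemma~\ref{lem:uniformize}(a), $\sum_iG'(s_i)=\frac4\pi\sqrt n\val(\nu,\Omega)$. By \eqref{eq:nested}, Lemma~\ref{lem:thin}, \eqref{eq:wsum} and Proposition~\ref{prop:Phi}, $\val(\nu,\Omega)\le(1+O(\eta))\Phi(\sigma)$. With \eqref{eq:negligible}, this gives
\begin{equation}\label{eq:bias}
\int_Y|B|+\Bigl|\int_YB\Bigr|\le(1+O(\eta))\,2\sqrt n\,\eps_* .
\end{equation}

We also need to bound $f_y'$ off the real line. Let $\zeta=G(s)\in\Omega_0[4a]$, with $\Re s\ge0$. We can go from $\zeta$ to $\Omega_0$ and then straight to $\R_+$, along a path of length at most $3$ that stays at distance at least $a$ from $\C\setminus\Omega$. By Lemma~\ref{lem:uniformize}(c), $|\Im s|\le1-c_\eta$. Similarly, $|\Im s|\le C_\eta/\sqrt L$ if $\zeta\in\cS_{3/L}$. Lemma~\ref{lem:uniformize}(b) and Lemma~\ref{lem:step} then give
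\[
|\zeta-y|\le C_\eta+C|\Re s-v|,\qquad|f_y(\zeta)-\one_{\Re s>v}|\le C_\eta e^{L|\Im s|}(1+|\zeta-y|)^{-3}.
\]
The indicator is locally constant where $|\zeta-y|>C_\eta$. So Cauchy's estimate on discs of radius $1/L$ shows that, on the closure of $\Omega_0[3a]$,
\begin{equation}\label{eq:fprime}
|f_y'(\zeta)|\le\frac{C_\eta L\,A(\zeta)}{(1+|\zeta-y|)^3},\qquad
A(\zeta)=\begin{cases}e^{C_\eta\sqrt L}&\text{if }\zeta\in\cS_{2/L},\\ e^L&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{Step 4: passing to entire functions.}
Let $\chi(z)=(1-\dist(z,\Omega_0[2a])/a)_+$ and $k=\lceil\log^2d\rceil$. With $P$ from Lemma~\ref{lem:peak}, put $P_\zeta(z)=P(z-\zeta)$ if $\Im\zeta\ge0$, and $P_\zeta(z)=P(\zeta-z)$ otherwise. Define an entire function $\wt f_y$ by $\wt f_y(0)=f_y(0)$ and
\[
\wt f_y'(z)=-\frac1\pi\int\bar\partial\chi(\zeta)\,f_y'(\zeta)\,\frac{1-P_\zeta(z)^k}{\zeta-z}\,dA(\zeta).
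\]
Let $z\in\Omega_0[a]$. Without the term $P_\zeta^k$, the right side would be $f_y'(z)$, by the Cauchy--Pompeiu formula. The decay in \eqref{eq:fprime} justifies using that formula on an unbounded region.

The distance to $\Omega_0$ is nondecreasing in $|\Im\zeta|$. So for $\zeta$ in the support of $\bar\partial\chi$, the vertical ray from $\zeta$ away from $\R$ stays at distance at least $a$ from $z$. Hence $|P_\zeta(z)|\le1/(2+2|z-\zeta|)$, and
\[
|\wt f_y'(z)-f_y'(z)|\le C_\eta2^{-k}Le^L(1+|z-y|)^{-3}\qquad(z\in\Omega_0[a]).
\]
Therefore $\wt f_y'$ also satisfies \eqref{eq:fprime} on $\Omega_0[a]$, and $|\wt f_y-f_y|\le d^{-10}$ on $\R_+$. On the whole plane we have $|\wt f_y'(z)|\le e^{C_\eta k(1+|\Im z|)}$. Bernstein's inequality for functions of exponential type then gives $|\wt f_y^{(r)}|\le(C_\eta k)^re^{C_\eta k}$ on $\R$.

\paragraph{Step 5: the stochastic error.}
For $y\in Y$, let $\wh N(y)$ be the real part of the estimate of $\sum_i\wt f_y(x_i)$ obtained from the last $n$ copies. Put $\wh N=N$ outside $Y$. By \eqref{eq:crude} and Step 4, the terms $\cV_r(\wt f_y)$ with $r>\log^5d$ sum to at most $d^{-20}$.

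For the other terms, let $\Gamma=\{z:0<\dist(z,\Lambda_\nu(1-\eta)\cup\cS_{1/L})<1/L\}$, which is contained in $\Omega_0[a]$. Apply the Cauchy--Pompeiu formula with the $L$-Lipschitz cutoff that drops from $1$ to $0$ across $\Gamma$, and take divided differences:
\[
|\wt f_y'[x_{i_1},\dots,x_{i_r}]|\le L\int_\Gamma\frac{|\wt f_y'(z)|}{|z-x_{i_1}|\cdots|z-x_{i_r}|}\,dA(z).
\]
For $z\in\Gamma$, the numbers $\mu_i=\alpha_i/|z-x_i|^2$ sum to $M_\nu(z)\le1-\eta$, and each is at most $2L^2d^{-1/4}$. So for $r\le\log^5d$ the right side of \eqref{eq:stab} is at most $M_\nu(z)(1-\eta/2)^{r-1}$. Also $n^r\le2n^{\downarrow r}$ in this range. Minkowski's inequality and a geometric series give
\begin{equation}\label{eq:sd}
\Bigl(\sum_{r\le\log^5d}\cV_r(\wt f_y)\Bigr)^{1/2}\le C_\eta L^2\int_\Gamma\frac{A(z)\sqrt{M_\nu(z)}}{(1+|z-y|)^3}\,dA(z).
\end{equation}

We integrate this over $y\in Y$. Since $\Gamma\subseteq\cS_2\setminus\cS_{1/L}$, we have $\int_\Gamma M_\nu\,dA=O(\log L)$. Each $z\in\Gamma\setminus\cS_{2/L}$ is within $1/L$ of $\Lambda_\nu(1-\eta)$, and so has $M_\nu(z)\ge1/8$. This part of $\Gamma$ therefore has area $O(\log L)$, and it contributes $e^Ld^{o(1)}$. By Cauchy--Schwarz in $(z,y)$, the part $\Gamma\cap\cS_{2/L}$ contributes at most $d^{o(1)}\sqrt{|Y|}$. Altogether,
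\begin{equation}\label{eq:noise}
\E\int_Y\Bigl|\wh N(y)-\sum_if_y(x_i)\Bigr|\,dy\le d^{1-\eta+o(1)}+d^{3/4+o(1)}=o(d/\log^2d).
\end{equation}

\paragraph{Step 6: rounding to a probability vector.}
By \eqref{eq:bias}, \eqref{eq:noise} and Markov's inequality, with probability $1-o(1)$,
\[
\mathcal E:=\int_0^\infty|\wh N-N|+\Bigl|\int_0^\infty(\wh N-N)\Bigr|\le(1+O(\eta))\,2\sqrt n\,\eps_* .
\]
Clip $\wh N$ to the interval $[0,d-\ell]$. The first integral decreases by exactly the amount clipped, and the second term increases by at most that amount. So $\mathcal E$ does not increase.

For $i\le d-\ell$ set $\wh x_i=\int_0^\infty\min\{1,(\wh N(y)-i+1)_+\}\,dy$. The same formula applied to $N$ returns the sorted $x_i$. Hence $\sum_i|\wh x_i-x_i|\le\int|\wh N-N|$ and $\sum_i(\wh x_i-x_i)=\int(\wh N-N)$.

Append the positive parts of the top $\ell$ eigenvalues of $\sqrt n\,\wh\rho$. Rescale the resulting list to have sum $\sqrt n$, and call it $\sqrt n\,\wh\alpha$. Rescaling a nonnegative vector moves it in $\ell_1$ by exactly the change in its sum. By Step 1, we conclude that
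\[
2\sqrt n\,\dtv(\wh\alpha,\spec\rho)\le\mathcal E+O(\ell\beta)\le(1+O(\eta))\,2\sqrt n\,\eps_* .
\]
This proves Theorem~\ref{thm:upper}.\qed

\section{Evaluating the Constants}\label{sec:constants}

We now prove Proposition~\ref{prop:constants}. For $\nu$ on $\R$, each component of $\Lambda_\nu(t)$ retracts vertically onto an interval, and so is simply connected. Normalizing $\nu$ to mass $1$ enlarges its domain. Together with the dilation used for \eqref{eq:scaling}, this shows that
\begin{equation}\label{eq:Kscaled}
\int\crad(\Lambda_\nu(t),x)\,d\nu\le\frac{K_{\rm bulk}\,\nu(\R)}{\sqrt t},\qquad
\nu(\{0\})\crad(\Lambda_\nu(t),0)\le\frac{K_{\rm edge}}{\sqrt t},
\end{equation}
where the second inequality is for $\nu$ on $\R_+$.

\subsection{The limit $\sigma\to0$}

Translate a given probability measure so that its least atom is at $1/\sigma$. It is then $\sigma$-feasible, and $1/x\sim\sigma$ on its support. Its domain lies in the right half-plane, so resolutions equal conformal radii. This proves the lower bound on $\Phi$.

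For the upper bound, let $\nu$ be $\sigma$-feasible and put $dm=d\nu/x$. Cut $\R$ into intervals of length $\sigma^{-1/4}$. By averaging over the offset, we may assume that the points within $\sigma^{-1/8}$ of an endpoint have $m$-mass $o(\sigma)$. They contribute $o(\sigma)$ to the value.

Let $x$ be any other point, lying in the interval $I$, and let $g:\DD\to\Lambda_\nu$ be admissible at $x$. By \eqref{eq:bloch}, the mass outside $I$ contributes $o(1)$ to $M_\nu$ on $g((1-\eta)\DD)$. Hence, for small $\sigma$,
\[
(1-\eta)\res_{\Lambda_\nu}(x)\le\crad(\Lambda_{\nu|_I}(1-\eta),x).
\]
If $I$ meets $[0,\sigma^{-1/2}]$, then $\nu(I)\le2\sqrt\sigma$. The domain on the right then lies in a strip of width $O(\sigma^{1/4})$, so these intervals contribute $o(\sigma)$ in total. On every other interval, $1/x$ is constant up to a factor $1+o(1)$. By \eqref{eq:Kscaled}, such an interval contributes at most $(1+O(\eta))K_{\rm bulk}\,m(I)$ to $\int\res_{\Lambda_\nu}dm$. Sum over $I$ and let $\eta\to0$.

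\subsection{The limit $\sigma\to\infty$}

Let $\nu$ be a probability measure on $\R_+$ with $a=\nu(\{0\})>0$, and put $c=\int_{x>0}d\nu/x$. Move the atom at $0$ to the point $x=a/(\sigma-c)$. The new measure is $\sigma$-feasible. For large $\sigma$, its domain contains any given compact subset of $\Lambda_\nu$.

Let $\varphi$ be the Riemann map of the component of $\Lambda_\nu$ at $0$, with $\varphi(0)=0$ and $\varphi'(0)>0$. Then $\bigl(\sqrt x+\sqrt{\varphi((1-\eta)^2\zeta^2)}\bigr)^2$ is admissible at $x$ for large $\sigma$. Therefore
\[
\Phi(\sigma)\ge\frac{\pi^2}8(1-\eta)\sqrt{(\sigma-c)\,a\crad(\Lambda_\nu,0)},
\]
which gives the lower bound.

For the upper bound, let $\nu$ be $\sigma$-feasible. By Lemma~\ref{lem:thin}, the atoms above $\sigma^{-1/2}$ contribute $O(\sigma^{1/4})$ to the value. Move all the other atoms to $0$, and call the result $\nu'$. By \eqref{eq:regularize}, for large $\sigma$ we have $\Lambda_\nu\subseteq\Omega'=\Lambda_{\nu'}(1-2\eta)\cup\cS_\delta$. Lemma~\ref{lem:uniformize}(a) and the bound $|\nabla\crad|\le4$ give
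\[
\res_{\Omega'}(x)\le2\sqrt x\,\bigl(\sqrt{\crad(\Omega',0)}+4\sqrt x\bigr).
\]
By Cauchy--Schwarz, $\int_{x\le\sigma^{-1/2}}x^{-1/2}d\nu\le\sqrt{\sigma\,\nu'(\{0\})}$. By Lemma~\ref{lem:thin} and \eqref{eq:Kscaled}, $\nu'(\{0\})\crad(\Omega',0)\le K_{\rm edge}+O(\eta)$. Thus
\[
\Phi(\sigma)\le\frac{\pi^2}8\sqrt{(K_{\rm edge}+O(\eta))\,\sigma}+O(\sigma^{1/4}),
\]
and we let $\eta\to0$.

\subsection{Numerical bounds}

Every $\Lambda_\nu$ lies in $\ST$, so $K_{\rm bulk}\le4/\pi$.

For the edge constant, write $\nu(\{0\})=1-c^2$ with $0\le c<1$. Then $M_\nu(z)\le(1-c^2)/|z|^2+c^2/\dist(z,\R_+)^2$. So the bounded set $\Lambda_\nu$ lies in the starlike region $|z|<\varrho(\arg z)$, where
\[
\varrho(\theta)^2=1+c^2\cot^2\theta\quad(|\theta|<\pi/2),\qquad\varrho(\theta)=1\quad\text{otherwise}.
\]
The conformal radius of a bounded starlike domain at its centre is at most the geometric mean of its radial function; this is a consequence of Szeg\H o's radial symmetrization, see~\cite{Mar64}. Since $\int_0^{\pi/2}\log(1+c^2\cot^2\theta)\,d\theta=\pi\log(1+c)$, we get $\crad(\Lambda_\nu,0)\le\sqrt{1+c}$. Hence $K_{\rm edge}^2\le\max_c(1-c^2)^2(1+c)$. The maximum is attained at $c=1/5$ and equals $3456/3125$.

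Finally, let $\nu$ put mass $1-t$ at $0$ and mass $t$ at $0.9$, with $t$ small. Then $\Lambda_\nu$ is starlike, with a smooth radial function
\[
\varrho(\theta)=1+\tfrac t2\bigl(|e^{i\theta}-0.9|^{-2}-1\bigr)+O(t^2).
\]
By Hadamard's formula for nearly circular domains~\cite[Chapter~V]{Neh52}, the conformal radius at $0$ equals the mean of $\varrho$ up to $o(t)$. The mean of $|e^{i\theta}-0.9|^{-2}$ is $100/19$. So
\[
(1-t)\crad(\Lambda_\nu,0)=1+\tfrac{43}{38}\,t+o(t),
\]
which exceeds $1$ for small $t$. This is a lower bound for both $K_{\rm bulk}$ and $K_{\rm edge}$, and the proof of Proposition~\ref{prop:constants} is complete.\qed

\end{document}
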